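\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asp}[thm]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\Tr{\operatorname{Tr}}
\def\Id{\mathrm{Id}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}

\title[An upper sample-size threshold for multi-pass SGD]
{An upper sample-size threshold for multi-pass Stochastic Gradient Descent in
single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multi-pass Stochastic Gradient Descent (SGD) can acquire a correlation with
targets that one-pass SGD does not detect from linearly many samples, because
it sees some samples more than once. A larger training set makes these
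repetitions rarer. We ask whether a training set can be too large.

We show that it can, and we locate the threshold. Consider spherical SGD with
uniform sampling and constant learning rate $\eta/d$, on $n\approx\gamma d$
Gaussian samples from a single-index model with information exponent $k\geq3$.
Under an explicit sign condition, there is a critical ratio
$\gamma_c\asymp\eta^{-(2k-3)/(k-2)}$, sharp as $\eta\to0$. When $\gamma$ is a
fixed fraction of $\gamma_c$, SGD recovers the target almost perfectly from a
random start in $O(d)$ steps. When $\gamma$ exceeds $\gamma_c$ by a fixed
factor, the overlap stays near zero for $\exp(d^{1/3})$ steps. Both statements
follow from a scalar limit equation with an explicit forcing term due to
repeated samples. We also give a problem that SGD solves at one sample size and
fails to solve, at every constant learning rate, for all sufficiently large
$\gamma$.
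\end{abstract}

\maketitle

\section{Introduction}

When Stochastic Gradient Descent (SGD) draws from a finite training set, it
meets some samples more than once. In high-dimensional non-convex problems,
these repetitions can change what it is able to learn.

In this work we study this effect in the single-index model
\[y=\sigma^*(x^\top\theta^*,\eps),\qquad x\sim\cN(0,\Id_d),\qquad
\|\theta^*\|=1,\]
with $n$ training samples and $n/d\to\gamma$. Three earlier findings lead to
our question.

\begin{enumerate}[1.]
\item One-pass SGD is governed by the information exponent $k$, the order to
which the population risk is flat at zero overlap. For $k\geq3$ it needs about
$d^{k-1}$ samples \cite{BGJ21}.

\item Algorithms that deliberately use each batch twice can bypass this
exponent \cite{Dan24,Lee24,Arn24}. The second use acts as a nonlinear
transformation of the label, so the relevant quantity becomes the generative
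exponent of \cite{Dam24}.

\item Fan and Wang \cite{FW26} derived the high-dimensional limit of ordinary
multi-pass SGD, in which each sample is visited at the times of a Poisson
process. For targets of generative exponent one and suitable activations, they
show that the overlap is non-zero at small times for every $\gamma$. They also
show that as $\gamma\to\infty$, the first $O(d)$ steps approach one-pass SGD,
whose overlap remains zero.
\end{enumerate}

The last limit covers a vanishing fraction of an epoch. It does not say whether
a large training set only delays the benefit of repetition or removes it.
\emph{Can a training set be too large for SGD, even if SGD may run for a very
large number of epochs? If so, how large is too large?}

\subsection{Summary of results}

We consider single-sample SGD on the unit sphere, with learning rate $\eta/d$
for a small constant $\eta$, and any information exponent $k\geq3$.

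\begin{enumerate}[1.]
\item Suitably rescaled, the overlap follows the scalar equation
\[Y'=-Y+\Lambda Y^{k-1}+B(t),\qquad
\Lambda\asymp\gamma^{-(k-2)}\eta^{-(2k-3)}.\]
The three terms come from gradient noise, the population risk, and repeated
samples. Blow-up of $Y$ to $+\infty$ implies recovery of $\theta^*$.
Convergence of $Y$ to a stable point implies that SGD is trapped for
$\exp(d^{1/3})$ steps (Theorem~\ref{thm:limit}).

\item Under a sign condition on $B$, the two outcomes are separated by a sharp
threshold $\gamma_c\asymp\eta^{-(2k-3)/(k-2)}$. SGD succeeds \emph{below} it
and fails \emph{above} it (Theorem~\ref{thm:threshold}). For the squared loss,
a teacher and student with the same activation $\sigma$, and odd $k$, the
condition is just $\E[w\,\sigma(w)^2]\neq0$ for $w\sim\cN(0,1)$.

\item In particular, for these models SGD with uniform sampling and a constant
learning rate reaches overlap $0.99$ with $O(d)$ samples and $O(d)$ steps. It
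does so within a small fraction of its first epoch.

\item For some problems, no constant learning rate compensates for a large
training set, although discarding data does (Theorem~\ref{thm:allrates}).
\end{enumerate}

\subsection{Related literature and technical innovations}

The closest work is \cite{FW26}, which detects the effect of repetition in the
second time derivative of the overlap at initialization. Non-zero overlap was
obtained earlier for two steps of gradient descent \cite{Dan24} and for
extragradient-type updates \cite{Arn24}. Strong recovery from
$d\,\mathrm{polylog}(d)$ samples is proved in \cite{Lee24}, for a two-layer
network trained with a prescribed pattern of reuse. The role of the learning
rate in such schemes is studied in \cite{TME25}. For full-batch gradient
descent and links of phase-retrieval type, where $k=2$, linear sample
complexity is proved in \cite{Kov26}. We are not aware of an earlier proof of
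strong recovery at $n\asymp d$ and $k\geq3$ for uniformly sampled SGD, or of an
upper threshold in $n$.

That smaller, repeated datasets can help training has been observed in
transformers \cite{CK24}, and \cite{Liu26} attributes such speed-ups to
sampling biases. Our result concerns success against long-lived failure, at an
identified sample size. It differs also from sample-wise double descent
\cite{Nak19}, where performance recovers as $n$ grows further. Gradient noise
as an obstacle to one-pass learning is studied in \cite{BGJ21,BS26}.

The dynamical mean-field limits of \cite{CCM21,FW26,NI26} hold on bounded time
horizons, and our proofs do not use them. Uniform convergence of gradients
\cite{MBM18} holds at all times, but its error $\gamma^{-1/2}$ is much larger
than the force we must compute, which is of order $1/(\gamma\eta)$. We close
this gap in two steps.

\begin{itemize}
\item \emph{Extension to the ball.} If the normalizations are undone, the past
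of any iterate becomes a path in the unit ball with orthogonal increments. We
extend empirical averages from the sphere to the ball by the heat equation.
This cancels the second-order effect of the gradient noise and gives the
distant past an exponentially small weight. It requires no contraction between
trajectories.

\item \emph{A hierarchy that closes at the second level.} The drift of an
empirical average is an inner product of two gradient fluctuations. The same
extension shows that these inner products stay close to the values they would
take at a point independent of the data.
\end{itemize}

This is a form of the perturbed test function method \cite{PSV77}. Paths with
orthogonal increments in the ball appear in Subag's work on spin glasses
\cite{Sub21}, and undoing normalizations is a familiar device for
scale-invariant networks \cite{LA20}.

\subsection*{Notational conventions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm
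of a matrix. For functions of $(\xi,y)$ or $(\xi,w,y)$, primes denote
derivatives in $\xi$. Throughout, $w\sim\cN(0,1)$ and $y=\sigma^*(w,\eps)$. The
variables $Z,Z_r$ are standard Gaussians with correlation $r$, independent of
$(w,y)$.

\section{Main results}

\subsection{Model and dynamics}

Let $x_i\sim\cN(0,\Id_d)$ and $\eps_i$ be independent, and i.i.d.\ over
$i=1,\ldots,n$. Set $w_i=x_i^\top\theta^*$ and $y_i=\sigma^*(w_i,\eps_i)$. For
a loss $\ell(\xi,y)$, write $f=\ell'$. Starting from an independent uniform
point $\theta^0$ on the unit sphere, SGD is
\begin{equation}\label{eq:sgd}
\theta^{j+1}=\frac{\theta^j-\frac{\eta}{d}f(x_i^\top\theta^j,y_i)P_jx_i}
{\|\theta^j-\frac{\eta}{d}f(x_i^\top\theta^j,y_i)P_jx_i\|},
\qquad P_j=\Id-\theta^j\theta^{j\top},
\end{equation}
where $i$ is drawn uniformly from $\{1,\ldots,n\}$, independently at each step.
This is the spherical algorithm of \cite{BGJ21}, with the sampling scheme and
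critical learning-rate scaling of \cite{FW26}. We study the overlap
\[m_j=\theta^{j\top}\theta^*,\qquad 0\leq j\leq N:=\lfloor\exp(d^{1/3})\rfloor.\]

\subsection{Model assumptions}

Let $\E_m$ denote expectation with $\xi=mw+\sqrt{1-m^2}\,Z$. Define the
population risk and the gradient noise level by
\[R(m)=\E_m[\ell(\xi,y)-\ell(0,y)],\qquad S(m)=\E_m[f(\xi,y)^2],\qquad S=S(0).\]

\begin{asp}\label{asp}
The loss and the law of $(w,y)$ do not depend on $n,d$, and satisfy:
\begin{enumerate}[(a)]
\item $f$ and its first six $\xi$-derivatives are bounded by a constant $K$,
and $S>0$.
\item For some integer $k\geq3$ and $a>0$, $R'(m)=-am^{k-1}(1+O(m))$ as
$m\to0$. Moreover $R'<0$ on $(0,1)$.
\end{enumerate}
\end{asp}

Thus the population risk has no barrier between overlaps $0$ and $1$.
Section~\ref{sec:matched} gives the standard example.

\subsection{Definition of the limit equation}

Define the temperature, the rescaled time, and the signal strength by
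\[\tau=\frac{\eta S}{2},\qquad t_j=\frac{\eta\tau}{d}\,j,\qquad
\Lambda(\eta,\gamma)=\frac{a}{\gamma^{k-2}\tau^{2k-3}}.\]
The force due to repeated samples is
\[B(t)=\int_{e^{-t}}^1\beta(r)\,\d r,\qquad
\beta(r)=\E\big[w\,f'(Z_r,y)f(Z,y)\big],\qquad B_\infty=\int_0^1\beta(r)\,\d r.\]
For $\Lambda\geq0$, let $Y_\Lambda$ be the solution of
\begin{equation}\label{eq:ode}
Y'=-Y+\Lambda Y^{k-1}+B(t),\qquad Y(0)=0,
\end{equation}
on its maximal interval $[0,t_*)$. Write
$p_\Lambda(Y)=\Lambda Y^{k-1}-Y+B_\infty$.

\begin{lem}\label{lem:ode}
Suppose that
\begin{equation}\label{eq:sign}
B_\infty>0,\quad\text{and either $k$ is odd or $B(t)\geq0$ for all $t$.}
\end{equation}
Then there is $\Lambda_c>0$ with the following properties. For
$\Lambda>\Lambda_c$, $Y_\Lambda$ blows up to $+\infty$ in finite time. For
$\Lambda<\Lambda_c$, it converges to the smallest positive root of $p_\Lambda$,
and $p_\Lambda'<0$ at this root. The solution is non-decreasing in $\Lambda$,
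and
\begin{equation}\label{eq:Lc}
\Lambda_c\leq\frac{(k-2)^{k-2}}{(k-1)^{k-1}B_\infty^{k-2}},\qquad
\text{with equality if $B(t)\leq B_\infty$ for all $t$.}
\end{equation}
\end{lem}

\subsection{Convergence to the limit equation}

We say that an event holds \emph{with high probability} if its probability
tends to one as $n,d\to\infty$ with $n/d\to\gamma$, for fixed $(\eta,\gamma)$.

\begin{thm}\label{thm:limit}
Suppose Assumption~\ref{asp} holds. Take a sequence of pairs $(\eta,\gamma)$
along which $\eta\to0$ and $\Lambda(\eta,\gamma)\to\Lambda\in[0,\infty)$. Fix
$\iota>0$ and $T<t_*$. For every pair far enough along the sequence, the
following hold with high probability.
\begin{enumerate}[(a)]
\item $|\gamma\tau^2m_j-Y_\Lambda(t_j)|\leq\iota$ whenever $t_j\leq T$.
\item If $Y_\Lambda$ converges to a root of $p_\Lambda$ at which
$p_\Lambda'<0$, then this bound holds for all $j\leq N$.
\item If $Y_\Lambda$ blows up to $+\infty$ at $t_*<\infty$, then
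$m_j\geq1-\iota$ for all $j\leq N$ with $t_j\geq t_*+\iota$.
\end{enumerate}
\end{thm}

Since $\Lambda(\eta,\gamma)$ decreases in $\gamma$, this yields an upper
threshold for the sample size.

\begin{thm}\label{thm:threshold}
Suppose Assumption~\ref{asp} and \eqref{eq:sign} hold, and set
\[\gamma_c=\Big(\frac{a}{\Lambda_c}\Big)^{\frac1{k-2}}
\Big(\frac{2}{\eta S}\Big)^{\frac{2k-3}{k-2}}.\]
For each $\iota\in(0,1/2)$ there are $\eta_0,C,C'>0$ such that for all
$\eta<\eta_0$:
\begin{enumerate}[(a)]
\item If $\iota\gamma_c\leq\gamma\leq(1-\iota)\gamma_c$, then with high
probability
\[m_j\geq1-\iota\quad\text{ for all }Cd/\eta^2\leq j\leq N.\]
\item If $\gamma\geq(1+\iota)\gamma_c$, then with high probability
\[\max_{j\leq N}|m_j|\leq\frac{C}{\gamma\eta^2}\leq C'\eta^{1/(k-2)}.\]
\end{enumerate}
\end{thm}

Here the failure can be repaired either by discarding data or by lowering the
learning rate. In general, only the first remedy is available.

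\begin{thm}\label{thm:allrates}
There are bounded smooth functions $\sigma,\sigma^*$ and constants
$\eta_1,\gamma_1,\gamma_2>0$ such that, for $y=\sigma^*(w)$ and
$\ell(\xi,y)=\frac12(y-\sigma(\xi))^2$:
\begin{enumerate}[(a)]
\item For $(\eta,\gamma)=(\eta_1,\gamma_1)$, with high probability SGD reaches
overlap $0.99$ in $O(d)$ steps.
\item For every $\gamma\geq\gamma_2$ and every $\eta>0$, with high probability
$\max_{j\leq N}|m_j|\leq0.01$.
\end{enumerate}
\end{thm}

\section{Discussion}

\subsection{Teacher and student with the same activation}\label{sec:matched}

Let $y=\sigma(w)+\eps$ and $\ell=\frac12(y-\sigma(\xi))^2$, where $\eps$ is
bounded and centered, and $\sigma$ and its first seven derivatives are bounded.
Let $\sigma_p$ be the coefficients of $\sigma$ in the orthonormal Hermite basis
$\{\mathsf h_p\}$. Suppose $\sigma_1=\cdots=\sigma_{k-1}=0\neq\sigma_k$ with
$k\geq3$. Then $R(m)=\text{const}-\sum_{p\geq k}\sigma_p^2m^p$, so
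Assumption~\ref{asp} holds with $a=k\sigma_k^2$.

The product $f'(Z_r,y)f(Z,y)$ is quadratic in $y$, and $\E w=\E[wy]=0$. Hence
$\beta(r)=b_\sigma\E[\sigma''(Z_r)\sigma'(Z)]$, where
\[b_\sigma=\E[w\,\sigma(w)^2]=2\sum_{p\geq k}\sqrt{p+1}\,\sigma_p\sigma_{p+1}.\]
Expanding and integrating in $r$ gives
\[B(t)=b_\sigma\sum_{p\geq k}\sqrt{p+1}\,\sigma_p\sigma_{p+1}(1-e^{-pt}),
\qquad B_\infty=\frac{b_\sigma^2}{2}.\]
So the long-run force never points away from $\theta^*$. For odd $k$, condition
\eqref{eq:sign} holds exactly when $b_\sigma\neq0$.

There are examples for every $k\geq3$. Take a smooth compactly supported
$\sigma$ with $\sigma_1=\cdots=\sigma_{k-1}=0$ that is close to
$\mathsf h_k+\mathsf h_{k+1}$ in the Gaussian Sobolev space of order two. Such
$\sigma$ exist by density, since the constraints have finite codimension. Then
$\beta(r)/r^{k-1}$ is uniformly close to a positive constant. So $B$ is
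increasing, \eqref{eq:sign} holds, and \eqref{eq:Lc} is an equality. For $k=3$,
equality in \eqref{eq:Lc} gives
\[\gamma_c=\frac{48\,\sigma_3^2\,b_\sigma^2}{S^3\eta^3}.\]

If $\sigma$ is even or odd, then $B\equiv0$. Theorem~\ref{thm:limit}(b) then
shows that SGD is trapped for every bounded $\Lambda$, even when the generative
exponent is one.

\subsection{Repeated samples}

The following reading of $B$ is heuristic and is not used in the proofs. A
visit to sample $i$ moves $x_i^\top\theta$ by about $-\eta f$. After rescaled
time $t$, gradient noise has reduced this trace, and the correlation between
the old and new values of $x_i^\top\theta$, to a fraction $r=e^{-t}$. Earlier
visits to the current sample occur at rate $1/(\gamma\eta\tau)$ in rescaled
time. They therefore shift the mean gradient along $\theta^*$ by
$-B(t)/(\gamma\tau)$, which is the value established in Lemma~\ref{lem:force}.
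In units of epochs, \eqref{eq:ode} gives $\gamma\eta^2\beta(1)$ for the initial
second derivative of the overlap. This agrees to leading order in $\eta$ with
the formula in \cite[Section 3.2]{FW26}.

Only repetitions within about $d/\eta^2$ steps of each other matter, which
explains why more epochs do not help. In Theorem~\ref{thm:threshold}(a),
recovery takes $O(\eta^{1/(k-2)})$ epochs, so most of the training set has not
yet been read. A run of the same length that sampled without replacement would
be one-pass SGD, whose overlap tends to zero as $d\to\infty$ \cite{BGJ21}.

\subsection{The variance of the loss}

Let $V(m)=\E_m[\operatorname{Var}(\ell(\xi,y)\mid w,y)]$. The Gaussian
covariance identity gives $V'(0)=2B_\infty$. Near $m=0$, the long-time form of
\eqref{eq:ode} is therefore, to leading order, a gradient flow for
\[R(m)-\frac{\tau}{2}\log(1-m^2)-\frac{V(m)}{2\gamma\tau}.\]
This has the form of a high-temperature expansion of a free energy, as in the
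statistical mechanics of learning \cite{SST92}. A finite training set draws SGD
toward overlaps where the loss has larger variance. The variance can depend
linearly on $m$ although the mean does not.

\section{Conclusion}

We have shown that the success of multi-pass SGD is not monotone in the sample
size, and computed the threshold above which repetition no longer overcomes
gradient noise. The results are limited to spherical single-sample SGD with
Gaussian data, and the threshold is sharp only as $\eta\to0$. Two questions
remain open.
\begin{enumerate}
\item What is the lower end of the range of successful sample sizes? Our
expansion stops at $\gamma\asymp\eta^{-2}$, where the memory of SGD lasts a
full epoch.
\item When $B\equiv0$, can terms of higher order in $\eta$ produce strong
recovery at a smaller sample size?
\end{enumerate}

\appendix

\section{Empirical fluctuations in the unit ball}\label{app:ball}

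Appendices \ref{app:ball} and \ref{app:force} use only
Assumption~\ref{asp}(a). Constants $C,c>0$, and those in $O(\cdot)$, depend
only on $K$, a lower bound for $S$, and the exponent $\nu$ of
Lemma~\ref{lem:force}. We take $\gamma$ larger than such a constant, and all
bounds are for $d$ large given $(\eta,\gamma)$. We write $U\prec V$ or
$U=O_\prec(V)$ if $|U|\leq C(\log\gamma)^CV$. Bounds $O_*(\cdot)$ and $o_d(1)$
refer to $d\to\infty$; they may depend on $(\eta,\gamma)$ and are uniform in
all other variables. Set
\[s=\gamma^{-1/2},\qquad\rho=s/\eta,\qquad h=\eta^2/d.\]
Let $X$ be the matrix with rows $x_l^\top$, and write $\omega=(w,y)$.

\subsection{Definition of the observables}

Fix a smooth $\chi:\R\to[0,1]$ equal to one on $[-1,1]$ and zero outside
$[-2,2]$. Define
\[\phi=w\mathbf 1\{|w|\leq\log\gamma\}f,\qquad
\psi=\xi\,\chi(\xi/\log\gamma)f,\qquad \cT=\{f,f',f^2,\phi,\phi',\psi\}.\]
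Each $g\in\cT$ and its first five derivatives are bounded by $C\log\gamma$. For
$q\in[0,1]$ and $\|v\|\leq1$, define
\[g(\xi,q,\omega)=\E_Z\,g(\xi+\sqrt{1-q}\,Z,\omega),\qquad
g_l(v)=g(x_l^\top v,\|v\|^2,\omega_l).\]
This extension commutes with $\partial_\xi$ and satisfies
$\partial_qg=-g''/2$. For deterministic $v$, let
\[A_g(v)=\frac1n\sum_lg_l(v)-\E[g_1(v)],\qquad
e_g(v)=\frac1n\sum_lg_l(v)x_l-\E[g_1(v)x_1],\]
\[H_g(v)=\frac1n\sum_lg_l(v)x_lx_l^\top-\E[g_1(v)x_1x_1^\top].\]
With $\mu=v^\top\theta^*$, Gaussian integration by parts gives
\begin{equation}\label{eq:pop}
\begin{gathered}
\E[g_1(v)]=\E_\mu g,\qquad
\frac{\d}{\d\mu}\E_\mu g=\E_\mu[wg']-\mu\E_\mu g'',\\
\E[g_1(v)x_1]=(\E_\mu g')\,v+(\E_\mu[wg]-\mu\E_\mu g')\,\theta^*.
\end{gathered}
\end{equation}
The matrix $\E[g_1(v)x_1x_1^\top]-(\E_\mu g)\Id$ has rank at most two and norm
$O_*(1)$. In particular, for a unit vector $\theta$ with
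$m=\theta^\top\theta^*$ and $P=\Id-\theta\theta^\top$,
\begin{equation}\label{eq:grad}
\frac1n\sum_if(x_i^\top\theta,y_i)Px_i=Pe_f(\theta)+R'(m)P\theta^*.
\end{equation}

\subsection{Uniform bounds}

Let $W$ have zero diagonal and off-diagonal entries $(x_i^\top x_l)^2-d$.

\begin{lem}\label{lem:data}
The following hold on an event $\cE$ of high probability that depends only on
the data and $\theta^0$.
\begin{enumerate}[(a)]
\item $\|X\|\leq2\sqrt n$, $\max_l|\|x_l\|^2/d-1|=o_d(1)$,
$\max_{i\neq l}|x_i^\top x_l|\leq\sqrt d\log d$, and $\|W\|\leq d^{9/5}$. Also
$\frac1n\sum_l|w_l|\leq1$ and
$\frac1n\sum_l|w_l|\mathbf 1\{|w_l|>\log\gamma\}\leq\gamma^{-2}$.
\item Let each of $g,\tilde g$ be a member of $\cT$, the derivative of a
member, or the constant $1$. For $p\in\{0,1,2\}$ and all $v,\tilde v,u$ in the
unit ball,
\[\frac1n\sum_lg_l(v)\tilde g_l(\tilde v)(x_l^\top u)^p
-\E[g_1(v)\tilde g_1(\tilde v)(x_1^\top u)^p]\prec s.\]
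In particular $|A_g|,\|e_g\|,\|H_g\|\prec s$. Moreover
$\|e_f\|,\|H_{f^2}\|\leq\frac12s\log\gamma$.
\item For every unit vector $\theta$,
$\frac1n\sum_l|x_l^\top\theta|\mathbf 1\{|x_l^\top\theta|>\log\gamma\}
\leq Cs^2$.
\item $m_0=o_d(1)$. For $g,\tilde g\in\cT$ and all $r,\tilde r\in[0,1]$,
$A_g(r\theta^0)=o_d(1)$ and
\[\gamma\,e_g(r\theta^0)^\top e_{\tilde g}(\tilde r\theta^0)
=\E[g(rZ,r^2,\omega)\,\tilde g(\tilde rZ,\tilde r^2,\omega)]+o_d(1).\]
\end{enumerate}
On $\cE$, the maps $A_g$ and $e_g$ are $O_*(1)$-Lipschitz on the ball.
\end{lem}

\begin{proof}
In (a), only the bound on $W$ is not standard; see \cite{Ver18} for the
Gaussian estimates used in this proof. We have
\[\E[W_{12}W_{23}\mid x_1,x_3]=2(x_1^\top x_3)^2+(\|x_1\|^2-d)(\|x_3\|^2-d),\]
which has second moment $O(d^2)$. So terms of $\E\Tr W^4$ with four distinct
indices contribute $O(n^4d^2)$. The remaining terms contribute $O(n^3d^4)$.
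Thus $\E\Tr W^4=O_*(d^7)$, and Markov's inequality applies. The Lipschitz claim
follows from $\|X\|\leq2\sqrt n$.

A union bound over the $\binom nd\leq(en/d)^d$ row submatrices $X_I$ gives,
with high probability,
\begin{equation}\label{eq:sub}
\max_{|I|\leq d}\|X_I\|^2\leq Cd\log\gamma.
\end{equation}
Hence fewer than $d$ indices satisfy $|x_l^\top\theta|>\log\gamma$. Applying
\eqref{eq:sub} to these indices proves (c).

For (b), let $M$ bound the product $g\tilde g$ and its first derivatives in
both pairs of arguments $(\xi,q)$. Take $\gamma^{-2}$-nets for $v,\tilde v,u$,
with at most $(3\gamma^2)^{3d}$ triples in total. The summands have
sub-exponential norm at most $CM$. By Bernstein's inequality, all deviations on
the nets are at most $CMs\sqrt{\log\gamma}$ with high probability. Moving $u$
to its net point changes the empirical average by at most $CM\gamma^{-2}$. If
$v_0$ is the net point of $v$, at most $4n\gamma^{-2}\leq d$ indices satisfy
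$|x_l^\top(v-v_0)|>1/\gamma$. When $v$ is moved to $v_0$, these indices change
the average by at most $CM(\log\gamma)/\gamma$ by \eqref{eq:sub}, and the
others by at most $CM/\gamma$. The same holds for $\tilde v$, and the
expectation changes by at most $CM\gamma^{-2}$. Finally, $M\leq C\log^2\gamma$
in all cases, and $M\leq C$ for $e_f$ and $H_{f^2}$.

For (d), $m_0\to0$ in probability, and by the Lipschitz property it suffices to
treat fixed $r,\tilde r$. Condition on $\theta^0$. By Chebyshev's inequality,
$A_g$ and the components of $e_g,e_{\tilde g}$ in the plane spanned by
$\theta^0,\theta^*$ tend to zero. Condition also on the labels and on the
projections of the $x_l$ onto this plane. The other $d-2$ coordinate pairs of
$(e_g,e_{\tilde g})$ are then i.i.d.\ centered Gaussian, with variances
$O_*(1/n)$ and covariance $n^{-2}\sum_lg_l\tilde g_l$. The law of large numbers
gives the claim.
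\end{proof}

\subsection{The effect of one step}

\begin{lem}\label{lem:step}
Work on $\cE$ and let $\eta\leq1$. Let $\theta$ be a unit vector,
$P=\Id-\theta\theta^\top$, $r\in[0,1]$, and
\[v=r\theta,\qquad\Delta=-\frac{\eta r}{d}f(x_i^\top\theta,y_i)Px_i.\]
Suppose $\|v+\Delta\|\leq1$ for every $i$, and let $\E_i$ be the average over
$i$. For $g\in\cT$, write
\[A_g(v+\Delta)-A_g(v)=e_{g'}(v)^\top\Delta+\alpha,\qquad
e_g(v+\Delta)-e_g(v)=H_{g'}(v)\Delta+\zeta.\]
\begin{enumerate}[(a)]
\item We have $|\E_i\alpha|+\|\E_i\zeta\|\prec hr^2s^2$ and
$\E_i\|\zeta\|^2\prec hr^2s^4$. If $g=\phi$, then $|\E_i\alpha|\leq Chr^2s^2$.
\item We have $\|\Delta\|+|\alpha|+\|\zeta\|=O_*(rd^{-1/2})$. For any unit
vector $u$ not depending on $i$,
\[\E_i[(u^\top\Delta)^2+\alpha^2+(u^\top\zeta)^2]=O_*(r^2d^{-2}\log^4d).\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\xi_l=x_l^\top\theta$, $f_i=f(\xi_i,y_i)$, and
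$G_{il}=x_i^\top x_l-\xi_i\xi_l$. Since $\sum_l\xi_l^2\leq4n$, we have
$\sum_l|\xi_l|^p=O_*(d^{p/2})$ for $p\geq2$. Define
\[b_l=x_l^\top\Delta=-\frac{\eta r}{d}f_iG_{il},\qquad
\kappa=\|\Delta\|^2=\frac{\eta^2r^2}{d^2}f_i^2G_{ii}\leq Chr^2.\]
Then $\sum_lb_l^2=O_*(r^2)$ and $|b_i|\leq C\eta r$. As $\Delta\perp v$, the
step increases $\|v\|^2$ by $\kappa$. Let
\[D_l=g_l(v+\Delta)-g_l(v)-g'_l(v)b_l.\]
Taylor expansion and $\partial_qg=-g''/2$ give
\begin{align}
|D_l|&\leq\tfrac12\sup_\xi|g''(\xi,\omega_l)|\,(b_l^2+\kappa),\label{eq:D1}\\
D_l&=\tfrac12g_l''(v)(b_l^2-\kappa)+O_*(|b_l|^3+|b_l|\kappa+\kappa^2).
\label{eq:D2}
\end{align}
Let $\tilde D\in\R^n$ be $(D_l)_l$ with its $i$th entry set to zero. By
\eqref{eq:D1} and $\sum_{i\neq l}G_{il}^4=O_*(d^4\log^4d)$,
\begin{equation}\label{eq:D3}
\|\tilde D\|=O_*(r^2),\qquad\E_i\|\tilde D\|^2=O_*(r^4d^{-1}\log^4d).
\end{equation}

We claim that also
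\begin{equation}\label{eq:D4}
\|\E_i\tilde D\|=o_d(1)\,r^2d^{-1/2}.
\end{equation}
The main term of \eqref{eq:D2} contributes
$\frac{\eta^2r^2}{2nd^2}g_l''(v)\sum_{i\neq l}f_i^2(G_{il}^2-G_{ii})$ to entry
$l$, and
\[G_{il}^2-G_{ii}=W_{il}+(d-\|x_i\|^2)+\xi_i^2-2\xi_i\xi_l\,x_i^\top x_l
+\xi_i^2\xi_l^2.\]
Sum these five terms over $i\neq l$ against the bounded weights $f_i^2$. By
Lemma~\ref{lem:data}(a), the resulting vectors indexed by $l$ have norms
\[O_*(d^{23/10}),\quad o_d(1)\,d^{5/2},\quad O_*(d^{3/2}),\quad
O_*(d^2\log d),\quad O_*(d^2).\]
So the main term satisfies \eqref{eq:D4}. For the remainder in \eqref{eq:D2},
\[\E_i\Big(\sum_{l\neq i}b_l^6\Big)^{1/2}
=O_*(r^3d^{-3})\big(d^2\log^3d+d^{3/2}\,\E_i|\xi_i|^3\big)
=O_*(r^3d^{-1}\log^3d),\]
and the other two terms have norm $O_*(r^3/d)$. This proves \eqref{eq:D4}.

By \eqref{eq:pop}, the expectations in $A_g$ and $e_g$ have second-order Taylor
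remainders $O_*(\|\Delta\|\,|\Delta^\top\theta^*|)$. Their first-order terms
are $\E[g_1'(v)x_1]^\top\Delta$ and $\E[g_1'(v)x_1x_1^\top]\Delta$, because
$\Delta\perp v$. Therefore
\[\alpha=\frac{D_i+\mathbf 1^\top\tilde D}{n}
+O_*(\|\Delta\|\,|\Delta^\top\theta^*|),\qquad
\zeta=\frac{D_ix_i+X^\top\tilde D}{n}+O_*(\|\Delta\|\,|\Delta^\top\theta^*|).\]
Since $\E_i(u^\top x_i)^2\leq4$, we have
$\E_i(u^\top\Delta)^2=O_*(r^2d^{-2})$. So the last terms have root mean square
$O_*(r^2d^{-3/2})$. By \eqref{eq:D1}, $D_i\prec\eta^2r^2$, and
$|D_i|\leq C|w_i|\eta^2r^2$ if $g=\phi$. Also
$\|\E_i[D_ix_i]\|\leq2\max_i|D_i|$. Both parts now follow from \eqref{eq:D3},
\eqref{eq:D4}, Lemma~\ref{lem:data}(a), and $\eta^2/n=hs^2(1+o_d(1))$.
\end{proof}

\section{The force due to repeated samples}\label{app:force}

Let $\E_j$ be expectation given the data and the first $j$ steps. Define
\[F_j=\theta^{*\top}P_je_f(\theta^j),\qquad
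\Sigma_j=\frac1n\sum_if(x_i^\top\theta^j,y_i)^2P_jx_ix_i^\top P_j,\qquad
S_j=\frac{\Tr\Sigma_j}{d}.\]
By \eqref{eq:grad}, $F_j$ is the difference between the empirical and
population spherical gradients in the direction $\theta^*$. On $\cE$, the
matrix $\Sigma_j-S(m_j)\Id$ is the sum of a matrix of norm at most
$\frac12s\log\gamma$ and a matrix of bounded rank and norm. Hence at all times
\begin{equation}\label{eq:crude}
|F_j|\leq s\log\gamma,\qquad|S_j-S(m_j)|\leq s\log\gamma.
\end{equation}
The main result of this section improves the first bound to an asymptotic
formula.

\begin{lem}\label{lem:force}
Fix $\nu>0$. There are $c,\eta_0>0$ such that the following holds with high
probability if $\eta<\eta_0$ and $\gamma\geq\eta^{-2-\nu}$. For every $J\leq N$
such that
\begin{equation}\label{eq:zone}
|m_j|\leq\gamma^{-\nu}\quad\text{and}\quad|R'(m_j)|\leq s\log^3\gamma
\qquad\text{for all }j\leq J,
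\end{equation}
we have
\[\Big|F_J+\frac{B(t_J)}{\gamma\tau}\Big|
\leq\eta^c\Big(\frac1{\gamma\tau}+\max_{j\leq J}|R'(m_j)|\Big).\]
\end{lem}

We use Freedman's inequality \cite{Fre75}. If a martingale $M$ starts at zero,
has increments bounded by $b$, and has total conditional variance at most $V$,
then $\P(\max_j|M_j|\geq x)\leq2\exp(-x^2/(2V+2bx))$. Call $M$ \emph{small} if
$b=O_*(d^{-1/2})$ and $V=O_*(d^{-1}\log^4d)$. For a small martingale and
$x=d^{-1/10}$, the exponent is of order $d^{2/5}$. So with high probability,
any $d^CN$ small martingales are simultaneously bounded by $d^{-1/10}$.

\begin{proof}[Proof of Lemma~\ref{lem:force}]
Condition on data and an initialization in $\cE$. Note that
$s\leq\rho\leq\gamma^{-c}$. For $r,q\in[0,1]$, define
\[c_r(q)=\E\big[\phi'(r\sqrt qZ,r^2q,\omega)f(\sqrt qZ,q,\omega)\big],\qquad
Q_r(v)=\gamma\,e_{\phi'}(rv)^\top e_f(v)-c_r(\|v\|^2).\]
If $\sqrt qZ$ is replaced by a Brownian motion at time $q$, both factors in
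$c_r$ are martingales. It\^o's formula gives
\begin{equation}\label{eq:c}
c_r'(q)=r\,\E\big[\phi''(r\sqrt qZ,r^2q,\omega)f'(\sqrt qZ,q,\omega)\big],
\qquad c_r''(q)\prec1.
\end{equation}
Also $c_r(1)=\beta(r)+O(\gamma^{-2})$.

\medskip
{\bf Step 1: The path in the ball.} Let $u_0=0$, and let $u_{j+1}-u_j$ be the
logarithm of the denominator in \eqref{eq:sgd}. These increments lie in
$[0,C_1/d]$ for a constant $C_1$, and have conditional mean
$hS_j/2+O(d^{-2})$. Their martingale parts over blocks of $d$ steps are small.
Recall that $t_{j+1}-t_j=hS/2$. So by \eqref{eq:crude}, with high probability,
every $J\leq N$ satisfying \eqref{eq:zone} has
\begin{equation}\label{eq:clock}
u_J-u_j=(t_J-t_j)(1+O(\gamma^{-c}))+o_d(1)\qquad\text{for all }j\leq J.
\end{equation}

For each deterministic $U\in[0,N]$ that is a multiple of $1/d$, set
\[r_j=e^{u_j-U},\qquad v_j=r_j\theta^j.\]
This process is adapted, and $\Delta_j=v_{j+1}-v_j$ is exactly the increment of
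Lemma~\ref{lem:step} at $(r_j,\theta^j)$. Likewise $r\Delta_j$ is the increment
at $(rr_j,\theta^j)$. Stop the process at the first $j$ for which
$u_j>U-C_1/d$ or $h\sum_{j'\leq j}r_{j'}>C_2$, where $C_2$ is a large constant.
By Lemma~\ref{lem:step}(b), the martingale parts of the stopped processes
$A_g(v_j)$ and $Q_r(v_j)$ are small. We may therefore assume that they are all
bounded by $d^{-1/10}$, for all $U$, all $g\in\cT$, and all $r\in[0,1]$ that
are multiples of $1/d$.

The rest of the proof is deterministic. Given $J$ satisfying \eqref{eq:zone},
choose the smallest $U\geq u_J+C_1/d$. Then $\|v_J-\theta^J\|=O(1/d)$, and
\eqref{eq:clock} gives
\begin{equation}\label{eq:radii}
|r_j-e^{-(t_J-t_j)}|\leq C\gamma^{-c}e^{-(t_J-t_j)/2},\qquad
h\sum_{j\leq J}r_j\leq C.
\end{equation}
So for large $C_2$, the process is not stopped before $J$. By
Lemma~\ref{lem:data}(d), $A_g(v_0)$ and $Q_r(v_0)$ are $o_d(1)$. Thus, up to
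time $J$, each of these observables equals the sum of its conditional drifts
plus $o_d(1)$. By \eqref{eq:grad} and \eqref{eq:zone},
\begin{equation}\label{eq:moments}
\begin{gathered}
\E_j\Delta_j=-\frac{hr_j}{\eta}P_j\big(e_f(\theta^j)+R'(m_j)\theta^*\big),
\qquad\|\E_j\Delta_j\|\prec hr_j\rho,\\
\E_j[\Delta_j\Delta_j^\top]=\frac{hr_j^2}{d}\,\Sigma_j.
\end{gathered}
\end{equation}

\medskip
{\bf Step 2: Linear observables.} By Lemma~\ref{lem:step}(a) and
\eqref{eq:moments}, the drift of $A_g(v_j)$ is $O_\prec(hr_js\rho)$. Summing
with \eqref{eq:radii},
\begin{equation}\label{eq:A}
A_g(v_j)\prec s\rho\qquad\text{for all }j\leq J,\ g\in\cT.
\end{equation}
Any $j\leq J$ also satisfies \eqref{eq:zone} and can be used in place of $J$.
So $A_g(\theta^j)\prec s\rho$ as well. Taking $g=\psi$ and using
Lemma~\ref{lem:data}(c),
\begin{equation}\label{eq:radial}
\theta^{j\top}e_f(\theta^j)=A_\psi(\theta^j)+O(s^2)\prec s\rho
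\qquad\text{for all }j\leq J.
\end{equation}

\medskip
{\bf Step 3: Quadratic observables.} Fix $r$ and $j<J$, and abbreviate
\[e=e_{\phi'}(rv_j),\quad\bar e=e_f(v_j),\quad
H=H_{\phi''}(rv_j),\quad\bar H=H_{f'}(v_j).\]
All four have norm $O_\prec(s)$. By Lemma~\ref{lem:step}, the increments of $e$
and $\bar e$ are $rH\Delta_j+\zeta$ and $\bar H\Delta_j+\bar\zeta$. Their
conditional means have norm $O_\prec(hr_js\rho)$. So the two terms of the
increment of $\gamma e^\top\bar e$ that are linear in these increments have
drift $O_\prec(hr_j\rho)$. In the product of the two increments, the terms
containing $\zeta$ or $\bar\zeta$ have mean $O_\prec(hr_j^2s^3)$, by
Cauchy--Schwarz. For the remaining term, \eqref{eq:moments} and the
decomposition of $\Sigma_j$ give
\[\E_j[\Delta_j^\top H\bar H\Delta_j]=\frac{hr_j^2}{d}\Tr(H\bar H\Sigma_j)
=hr_j^2\Big(S_j\,\frac{\Tr H\bar H}{d}+O_\prec(s^3)\Big).\]

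To compute this trace, let $z_l=\phi''_l(rv_j)$ and $\bar z_l=f'_l(v_j)$, and
let $\langle\cdot\rangle$ denote an average over $l$. Set
$M=\frac1n\sum_lz_lx_lx_l^\top$ and $\bar M=\frac1n\sum_l\bar z_lx_lx_l^\top$.
By Lemma~\ref{lem:data}(a), $\Tr M/d=\langle z\rangle+o_d(1)$, similarly for
$\bar M$, and
\[\frac{\Tr M\bar M}{d}=\frac1{n^2d}\sum_{i,l}z_i\bar z_l(x_i^\top x_l)^2
=\langle z\rangle\langle\bar z\rangle+\frac{\langle z\bar z\rangle}{\gamma}
+o_d(1).\]
The matrices subtracted from $M,\bar M$ to form $H,\bar H$ are the population
means of $z,\bar z$ times $\Id$, up to terms of bounded rank. Therefore
\[\frac{\Tr H\bar H}{d}=A_{\phi''}(rv_j)A_{f'}(v_j)
+\frac{\langle z\bar z\rangle}{\gamma}+o_d(1).\]
The first term is $O_\prec(s^2\rho)$ by \eqref{eq:A}. In the second, replace
the average by an expectation using Lemma~\ref{lem:data}(b), and then replace
$m_jw+(1-m_j^2)^{1/2}Z$ by $Z$. By \eqref{eq:c}, this gives
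$r\langle z\bar z\rangle=c_r'(r_j^2)+O_\prec(s+|m_j|)$. Altogether, the drift
of $\gamma e^\top\bar e$ is
\[hr_j^2S_j\,c_r'(r_j^2)+O_\prec\big(hr_j(\rho+\gamma^{-\nu})\big).\]
The drift of $c_r(\|v_j\|^2)$ is $hr_j^2S_jc_r'(r_j^2)+O_*(r_j^4d^{-2})$, so
the main terms cancel. Summing gives $Q_r(v_J)=O(\gamma^{-c})$. Using any
$j\leq J$ in place of $J$, and Lipschitz continuity in $r$ and $v$, we obtain
\begin{equation}\label{eq:Q}
\gamma\,e_{\phi'}(r\theta^j)^\top e_f(\theta^j)=\beta(r)+O(\gamma^{-c})
\qquad\text{for all }j\leq J,\ r\in[0,1].
\end{equation}

\medskip
{\bf Step 4: Evaluation of the force.} We return to the drift of
$A_\phi(v_j)$. By Lemma~\ref{lem:step}(a) and \eqref{eq:moments}, it equals
\[-\frac{hr_j}{\eta}\,e_{\phi'}(r_j\theta^j)^\top
P_j\big(e_f(\theta^j)+R'(m_j)\theta^*\big)+O(hr_js^2).\]
By \eqref{eq:radial}, removing $P_j$ from the product
$e_{\phi'}^\top P_je_f$ changes it by $O_\prec(s^2\rho)$. So \eqref{eq:Q} with
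$r=r_j$ shows that the drift is
\[-\frac{hr_j}{\eta\gamma}\big(\beta(r_j)+O(\gamma^{-c}+\eta)\big)
+O_\prec\big(hr_j\rho\,|R'(m_j)|\big).\]
The function $\beta$ is Lipschitz, since $\beta'(r)=\E[wf''(Z_r,y)f'(Z,y)]$.
Hence \eqref{eq:radii} gives
\[h\sum_{j<J}r_j\beta(r_j)
=\frac2S\int_0^{t_J}e^{-t}\beta(e^{-t})\,\d t+O(\gamma^{-c})
=\frac2SB(t_J)+O(\gamma^{-c}).\]
Summing the drifts, and recalling that $\tau=\eta S/2$,
\[A_\phi(\theta^J)=-\frac{B(t_J)+O(\gamma^{-c}+\eta)}{\gamma\tau}
+O\Big(\gamma^{-c}\max_{j\leq J}|R'(m_j)|\Big).\]
Finally, Lemma~\ref{lem:data}(a) gives
$F_J=A_\phi(\theta^J)-m_J\theta^{J\top}e_f(\theta^J)+O(\gamma^{-2})$. The
middle term is $O(\gamma^{-c}/(\gamma\tau))$ by \eqref{eq:zone},
\eqref{eq:radial}, and $s\rho=1/(\gamma\eta)$. Since $\gamma\geq\eta^{-2}$, the
lemma follows after decreasing $c$.
\end{proof}

\section{Proofs of the main results}

\subsection{The overlap equation}

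The next lemma does not require $\eta$ to be small.

\begin{lem}\label{lem:overlap}
Fix any $\eta>0$, and let $\gamma$ be large as in Appendix~\ref{app:ball}. With
high probability, there is a continuous piecewise linear function $m(t)$ such
that for all $j\leq N$ and $t\in(t_j,t_{j+1})$, we have $m(t)=m_j+o_d(1)$ and
\begin{equation}\label{eq:m}
m'(t)=-\frac{S_j}{S}\,m(t)-\frac{(1-m(t)^2)R'(m(t))+F_j}{\tau}+o_d(1).
\end{equation}
Here $R'$ is extended to be constant on either side of $[-1,1]$.
\end{lem}

\begin{proof}
Work on $\cE$, and let $\Delta=-\frac\eta df(x_i^\top\theta^j,y_i)P_jx_i$. Then
\[m_{j+1}-m_j=\Delta^\top\theta^*-\tfrac12m_j\|\Delta\|^2+O_*(d^{-3/2}).\]
By \eqref{eq:grad}, the conditional mean of this increment, divided by
$t_{j+1}-t_j=\eta\tau/d$, is the right side of \eqref{eq:m} evaluated at $m_j$.
Let $M_j$ be the martingale part of $m_j$. Its increments are $O_*(d^{-1/2})$
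and have conditional variance $O_*(d^{-2})$, so it is small on each block of
$d$ steps. Let $\bar M_j$ interpolate $M_j$ linearly between multiples of $d$.
With high probability, both $M_j-\bar M_j$ and the slope of $\bar M$ in the
time $t$ are $o_d(1)$. Take $m(t)$ to be the linear interpolation of the values
$m_j-M_j+\bar M_j$ at the times $t_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Here $o(1)$ refers to the sequence of pairs $(\eta,\gamma)$. It absorbs all
$o_d(1)$ terms, since $d\to\infty$ first. Define
\[Y(t)=\gamma\tau^2m(t),\qquad\bar Y(t)=\sup_{t'\leq t}|Y(t')|,\qquad
m_\star=(s\log^2\gamma)^{1/(k-1)}.\]
Then $Y(0)=o(1)$. Because $\Lambda(\eta,\gamma)$ is bounded,
$\gamma\geq c\eta^{-2-1/(k-2)}$ and $\gamma\tau^2\geq c\gamma^{1/(2k-3)}$.
Since $m_\star\geq\gamma^{-1/(2k-2)}$, this implies
\begin{equation}\label{eq:wide}
\gamma\tau^2m_\star\to\infty.
\end{equation}
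Until $|m(t)|$ first reaches $m_\star$, Lemma~\ref{lem:force} applies with
$\nu=1/(2k)$. Substituting it and \eqref{eq:crude} into \eqref{eq:m} gives
\begin{equation}\label{eq:Y}
Y'=-Y+\Lambda Y^{k-1}+B(t)+o(1)\big(1+\bar Y^{k-1}\big),
\end{equation}
uniformly in time. By \eqref{eq:wide}, this holds in particular while $\bar Y$
is below any fixed constant. Part (a) follows from Gr\"onwall's inequality.

For (b), let $Y_\infty$ be the limit of $Y_\Lambda$. Choose $\iota'<\iota/3$
with $p_\Lambda(Y_\infty-\iota')>0>p_\Lambda(Y_\infty+\iota')$. For some $T'$
and all $t\geq T'$, we have $|Y_\Lambda(t)-Y_\infty|\leq\iota'/2$, and the
vector field of \eqref{eq:ode} points inward at $Y_\infty\pm\iota'$ with speed
bounded away from zero. By (a), $Y$ follows $Y_\Lambda$ up to time $T'$ and
then lies in this interval. While it remains there, the error in \eqref{eq:Y}
is $o(1)$. So it cannot leave, which proves (b).

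For (c), necessarily $\Lambda>0$. Fix a large constant $L$, and consider the
first time that $Y_\Lambda=L$. This time is less than $t_*$, and by (a) both
$Y$ and $\bar Y$ then equal $L+o(1)$. As long as $Y\geq\bar Y/2$ and
$m\leq m_\star$, \eqref{eq:Y} gives $Y'\geq\frac\Lambda2Y^{k-1}$. So $Y$
increases, the condition $Y\geq\bar Y/2$ persists, and $m$ reaches $m_\star$
within a further time $O(L^{2-k}/\Lambda)$. This is less than $\iota/2$ for
large $L$.

On $[m_\star,1-\iota/2]$, Assumption~\ref{asp}(b) gives
$-(1-m^2)R'(m)\geq c_\iota m^{k-1}$ for some $c_\iota>0$. This term dominates
the others in \eqref{eq:m}. Indeed, $|F_j|\leq m_\star^{k-1}/\log\gamma$ by
\eqref{eq:crude}, and by \eqref{eq:wide},
\[\frac{m_\star^{k-2}}{\tau}=\frac{\Lambda(\eta,\gamma)}{a}
(\gamma\tau^2m_\star)^{k-2}\to\infty.\]
Hence $m'\geq c_\iota m^{k-1}/(2\tau)$ on this interval at all times. So $m$
crosses it in time $o(1)$ and never returns below $1-\iota/2$.
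\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
If $B\geq0$, then $Y_\Lambda\geq0$. So $Y_\Lambda^{k-1}\geq0$ in both cases of
\eqref{eq:sign}. By comparison, $Y_\Lambda$ is non-decreasing in $\Lambda$. In
particular $Y_\Lambda\geq Y_0$, and $Y_0$ is bounded with limit $B_\infty>0$.
For $\Lambda>0$, a solution that exceeds a large enough constant blows up. A
bounded solution converges to a root of $p_\Lambda$, since at large times each
point where $p_\Lambda\neq0$ can be crossed in only one direction. This root is
at least $B_\infty$.

Let $\Lambda_0(b)=(k-2)^{k-2}/((k-1)^{k-1}b^{k-2})$. For $b>0$, the polynomial
$\Lambda Y^{k-1}-Y+b$ has a positive root exactly when
$\Lambda\leq\Lambda_0(b)$. So $Y_\Lambda$ blows up if
$\Lambda>\Lambda_0(B_\infty)$. If $\Lambda\leq\Lambda_0(\sup_tB(t))$, such a
root for $b=\sup_tB(t)$ is a constant supersolution, and $Y_\Lambda$ is
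bounded. Thus $\Lambda_c=\sup\{\Lambda:Y_\Lambda\text{ is bounded}\}$ is
positive and satisfies \eqref{eq:Lc}.

Finally, let $\Lambda<\tilde\Lambda<\Lambda_c$ and
$\tilde Y=\lim_tY_{\tilde\Lambda}(t)$. Then $p_\Lambda(\tilde Y)<0$ and
$\lim_tY_\Lambda(t)\leq\tilde Y$. The function $p_\Lambda$ is convex on
$[0,\infty)$ and positive at zero. So it has exactly one root in
$(0,\tilde Y]$, and its derivative there is negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We have $\Lambda(\eta,\gamma)=\Lambda_c(\gamma_c/\gamma)^{k-2}$. In (a), this
lies in a compact subset of $(\Lambda_c,\infty)$, on which the blow-up times
are bounded by monotonicity. In (b), it lies in a compact subset of
$[0,\Lambda_c)$, on which $\sup_t|Y_\Lambda(t)|$ is bounded by monotonicity.
Choose $C$ large in terms of these bounds. If either claim failed along a
sequence with $\eta\to0$, we could pass to a subsequence on which
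$\Lambda(\eta,\gamma)$ converges. This would contradict Lemma~\ref{lem:ode} and
Theorem~\ref{thm:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allrates}]
Take an activation $\bar\sigma$ as in Section~\ref{sec:matched}, with $k=3$,
$b_{\bar\sigma}\neq0$, and no label noise. Let $R,a,B,\Lambda_c$ refer to that
model. For $\lambda\in(0,1)$, set
\[\sigma=\bar\sigma+\lambda\cos,\qquad\sigma^*=\bar\sigma-\lambda\cos.\]
The cross terms in $\E_m[\sigma(\xi)\sigma^*(w)]$ cancel, and
$\E_m[\cos\xi\cos w]=e^{-1}\cosh m$. So the new population risk satisfies
\[R_\lambda'(m)=R'(m)+\lambda^2e^{-1}\sinh m.\]
Assumption~\ref{asp}(a) holds uniformly for small $\lambda$. As $\lambda\to0$,
the new noise level converges to the old one, and the new force converges
uniformly to $B$.

For (a), let $\eta=\lambda\to0$, and choose $\gamma$ so that
$a/(\gamma\tau^3)=2\Lambda_c$. The constants in Lemma~\ref{lem:force} are
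uniform along this sequence. The extra term in $R_\lambda'$ is
$O(\eta^2|m|)$. It does not affect \eqref{eq:zone}, because
$s\asymp\eta^{3/2}$. It adds $O(\eta)\bar Y$ to the error in \eqref{eq:Y}, and
it is $o(m^2)$ for $m\geq m_\star$. So the proof of
Theorem~\ref{thm:limit}(c) applies unchanged, with $\iota=0.01$. Fix
$\lambda=\eta_1$ small enough for its conclusion, and let $\gamma_1$ be the
corresponding ratio.

For (b), this fixed model has $R_\lambda'(0)=0$ and $R_\lambda''(0)>0$. Choose
$\bar m\in(0,0.005)$ and $c_0>0$ such that
$\operatorname{sign}(m)(1-m^2)R_\lambda'(m)\geq c_0$ for
$\bar m/2\leq|m|\leq\bar m$. Choose $\gamma_2$ large enough for
Appendix~\ref{app:ball}, and so that $s\log\gamma\leq c_0/2$ for all
$\gamma\geq\gamma_2$. This choice does not depend on $\eta$. By \eqref{eq:m},
\eqref{eq:crude}, and $S_j\geq0$, for any $\eta>0$ the derivative $m'(t)$
points toward zero whenever $\bar m/2\leq|m(t)|\leq\bar m$. Since
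$m(0)=o_d(1)$, we have $|m(t)|\leq\bar m$ throughout.
\end{proof}

\end{document}
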